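# An elementary proof of the consistency and asymptotic normality of a kernel regression estimator with left-truncated data

Claude

*Autonomous unpublished manuscript*

**Abstract** Ould-Saïd and Lemdani (2006) introduced a kernel regression estimator for a randomly left-truncated response. We give short proofs of its strong uniform consistency, with a rate, and of its asymptotic normality. The only limit theorems used are the strong law of large numbers, the Borel–Cantelli lemma and Lindeberg's theorem. No asymptotic property of the product-limit estimator is quoted. As in the original paper, the covariate is real, the truncation is independent, and the lower endpoint of the response is positive and exceeds that of the truncation variable. Under a moment of order $\beta>2$, local Lipschitz conditions and the usual conditions on the kernel and the bandwidth $h_n$, the almost sure rate is $\sqrt{\log n/(nh_n^2)}+h_n$ on compact sets where the covariate's density is positive. Asymptotic normality holds under the original moment ($\beta>5/2$), smoothness and bandwidth conditions, with a corrected constant in the variance.

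**Keywords** Asymptotic normality · Bounded variation · Kernel · Nonparametric regression · Product-limit estimator · Strong consistency · Truncated data

## 1 Introduction

Consider a real covariate $X$ and a response $Y$ with joint density $f$, and put

$$\psi_j(x)=\int y^jf(x,y)\,\mathrm dy\quad(j=0,1),\qquad v=\psi_0,\qquad \psi=\psi_1 .$$

The density $v$ of $X$ is assumed continuous. On $\Omega_0=\{v>0\}$ the regression function is $m(x)=\mathbb E[Y\mid X=x]=\psi(x)/v(x)$. Under random left truncation there is a third variable $T$, independent of $(X,Y)$, and the triple $(X,Y,T)$ is recorded only when $T\le Y$. We write $F$ and $G$ for the distribution functions (dfs) of $Y$ and $T$, and $\alpha=\mathbb P(T\le Y)$.

Ould-Saïd and Lemdani (2006) estimated $m$ by a Nadaraya–Watson average with weights $1/G_n(Y_i)$, where $G_n$ is the product-limit estimator of Lynden-Bell (1971). Their Theorem 4.1 gives strong consistency with a uniform rate, and their Theorem 4.2 gives asymptotic normality. The first proof goes through six lemmas. It uses Talagrand's inequality for V–C classes, a truncation of the response, the rate of He and Yang (1998) for an estimator of $\alpha$, and the rate of Woodroofe (1985) for $G_n$. The second proof adds three lemmas, a bivariate limit theorem and the delta method.

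Later work treats mixing data (Liang et al. 2009), conditional quantiles (Ould-Saïd et al. 2009) and single-index models (Kong et al. 2018). It obtains sharper rates under further assumptions, which we do not pursue. Ould-Saïd et al. (2009) replace Talagrand's inequality by a covering argument and the Fuk–Nagaev inequality, but they still import the rates for $\alpha$ and $G_n$.

Those imported rates carry much of the difficulty. The product-limit estimator divides by an empirical risk function, which is small in the tails, and its factors may vanish. Stute and Wang (2008) show how much work this requires for a central limit theorem on the whole line. Gu and Lai (1990) obtain almost sure results for a modified estimator by strong approximation. Moreover, root-$n$ theory for $G_n$ up to the right endpoint normally assumes $\int\mathrm dG/(1-F)<\infty$, which the present model does not guarantee.

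The purpose of this paper is to prove both theorems directly, including everything that is needed about $G_n$. The estimator depends on $G_n$ only through a ratio $w_n$, which is monotone and lies in $[0,1]$ for every sample. The error of $w_n$ satisfies an exact identity with no random denominator and no remainder. One elementary deviation bound for functions of bounded variation therefore controls both $w_n$ and the kernel sums. There is no need to estimate $\alpha$, to truncate $Y$, or to use entropy or martingale theory.

The individual devices have known sources.

- The identity is a rearrangement of the Duhamel equation for product integrals (Gill and Johansen 1990).
- Weighting a product-limit error near an endpoint is familiar from censored data (Gill 1983).
- The deviation bound combines the brackets of the Glivenko–Cantelli proof with a self-normalized exponential inequality of the kind in Bercu and Touati (2008) and Delyon (2009).
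- Bounding a kernel sum through the variation of the kernel goes back to Nadaraya (1965), and Ould-Saïd and Lemdani (2006) use it too. We also keep their comparison with the estimator based on the true $G$.
- Inequality (15) below is an elementary interpolation inequality of Gagliardo–Nirenberg type (Nirenberg 1959).

Section 2 defines the estimator. Section 3 states the results and explains two corrections that the original statements require. Section 4 contains the proofs.

## 2 The estimator under random left truncation

Let $a=a_F$ and $b_F\le\infty$ be the endpoints of $F$, and take $f(x,y)=0$ for $y\notin(a,b_F)$. We assume throughout that

$$a>0\qquad\text{and}\qquad G(a)>0. \tag{1}$$

This follows from the condition $0=a_G<a_F$ of Ould-Saïd and Lemdani (2006). Their condition $b_G\le b_F$ will not be needed. Put $S=1-F$. Since $F$ is continuous, $S(Y)$ is uniform on $(0,1)$ under $\mathbb P$.

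The recorded triples $(X_i,Y_i,T_i)$, $i\ge1$, are iid with law $\mathbf P=\mathbb P(\cdot\mid T\le Y)$, whose expectation is denoted by $\mathbf E$. Let $G^*$ be the df of $T$ under $\mathbf P$, and let $C(t)=\mathbf P(T\le t\le Y)$. By independence,

$$\mathbf E[\xi(X,Y)]=\alpha^{-1}\mathbb E[G(Y)\xi(X,Y)],\qquad \mathrm dG^*=\alpha^{-1}S\,\mathrm dG,\qquad C=\alpha^{-1}SG. \tag{2}$$

Write $\mathbf E_n$ for the average over the first $n$ triples, and $G_n^*$, $C_n$ for the empirical versions of $G^*$, $C$. The Lynden-Bell estimator is

$$G_n(y)=\prod_{t>y}\left(1-\frac{G_n^*\{t\}}{C_n(t)}\right), \tag{3}$$

where $t$ runs over the distinct values among $T_1,\dots,T_n$, and $G_n^*\{t\}$ is the jump of $G_n^*$ at $t$. For a kernel $K$ and a bandwidth $h=h_n$, let $K_h(u)=K(u/h)/h$. The regression estimator is

$$m_n(x)=\frac{\sum_{i\le n}Y_iK_h(x-X_i)/G_n(Y_i)}{\sum_{i\le n}K_h(x-X_i)/G_n(Y_i)},$$

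where terms with $G_n(Y_i)=0$ are omitted and $0/0=0$.

*Remark 1* For continuous $G$, Eq. (3) is almost surely formula (6) of Ould-Saïd and Lemdani (2006). If $G$ has atoms, tied values must be grouped as in (3), which is the standard definition. Indeed, at an atom $t\in(a,b_F)$ the ungrouped factors would have limit $e^{-\lambda}$ instead of $1-\lambda$, where $\lambda=G\{t\}/G(t)$.

Now define

$$w_n(y)=\prod_{a<t\le y}\left(1-\frac{G_n^*\{t\}}{C_n(t)}\right),\qquad \widehat\psi_j(x)=\frac{\alpha}{G(a)}\,\mathbf E_n\big[w_n(Y)Y^jK_h(x-X)\big].$$

The function $w_n$ is right-continuous and nonincreasing, takes values in $[0,1]$, and equals $1$ on $(-\infty,a]$. For $y\ge a$ we have $G_n(a)=w_n(y)G_n(y)$. Constant factors cancel in $m_n$, so

$$m_n=\widehat\psi_1/\widehat\psi_0\qquad\text{whenever }G_n(a)>0. \tag{4}$$

## 3 Assumptions and main results

The consistency result uses the following conditions.

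**(A1)** $\mathbb E[Y^\beta]<\infty$ for some $\beta>2$.

**(A2)** $h_n\to0$ and $nh_n^2/\log n\to\infty$.

**(A3)** $K$ is a compactly supported probability density of bounded variation.

**(A4)** $v$ and $\psi$ are locally Lipschitz on $\Omega_0$.

For asymptotic normality at a point $x$ we use three more.

**(B1)** For some $\delta>0$, each $f(\cdot,y)$ is of class $\mathcal C^2$ on $I=[x-2\delta,x+2\delta]$, and $\int y\sup_{u\in I}|\partial_u^2f(u,y)|\,\mathrm dy<\infty$.

**(B2)** $nh_n^5\to0$.

**(B3)** $\int zK(z)\,\mathrm dz=0$.

**Theorem 3.1** *Assume* (1) *and* (A1)–(A3). *If $x\in\Omega_0$ is a continuity point, or more generally a Lebesgue point, of $\psi$, then $m_n(x)\to m(x)$, $\mathbf P$-a.s. If* (A4) *also holds, then for every compact $\Omega\subset\Omega_0$,*

$$\sup_{x\in\Omega}|m_n(x)-m(x)|=O\left(\max\left\{\sqrt{\frac{\log n}{nh_n^2}},\ h_n\right\}\right),\qquad\mathbf P\text{-a.s.}$$

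**Theorem 3.2** *Let $x\in\Omega_0$. Assume* (1), (A1) *with $\beta>5/2$,* (A2), (A3) *and* (B1)–(B3). *Then*

$$\sqrt{nh_n}\,\big(m_n(x)-m(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(x)),$$

*where, with $\kappa=\int K^2$,*

$$\sigma^2(x)=\frac{\alpha\kappa}{v^2(x)}\int\frac{(y-m(x))^2}{G(y)}f(x,y)\,\mathrm dy<\infty. \tag{5}$$

*Remark 2* Each of (A1)–(A4) and (B1)–(B3) is implied by the hypotheses of the corresponding theorem of Ould-Saïd and Lemdani (2006). In particular, (B1) follows from their (B1) and their Eq. (24). Their rate has $n^{1-2\gamma}$ in place of $n$, with $\gamma\ge0$ and $\gamma>2/\beta-1/2$. Theorem 3.1 thus gives, for every $\beta>2$, the rate that they state for $\beta>4$.

*Remark 3* The original pointwise statement places no explicit condition on $\psi$, although Remark 4 of that paper refers to its modulus of continuity. Some condition is necessary. By Eq. (14) below, at any $x\in\Omega_0$ we have $m_n(x)\to m(x)$ a.s. *if and only if* $(K_h*\psi)(x)\to\psi(x)$. Our proof therefore covers every point at which the assertion is true.

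For a point where it fails, take $X$ standard normal and $Y=1+\mathbb 1_{\{X>0\}}+V$, with $V$ uniform on $(0,1)$ and independent of $X$. Then $m_n(0)\to\frac32+\int_{-\infty}^0K$, a limit that depends on the kernel.

*Remark 4* Expanding the square in (5) gives the variance printed in the original Theorem 4.2, except that $\alpha$ appears there in the denominator. This is an algebraic slip. The last step of that proof evaluates the gradient of the ratio map at $\alpha^{-1}(\psi(x),v(x))$, which contributes a factor $\alpha^2$ and leads to (5).

## 4 Proofs

Put $\varepsilon_n=\sqrt{\log n/n}$, and let $\Delta_n=\mathbf E_n-\mathbf E$ denote integration against the centred empirical measure. For $\varphi:\mathbb R\to\mathbb R$, let $\|\varphi\|$ be the sum of $\sup|\varphi|$ and the total variation of $\varphi$, so that $\|\varphi_1\varphi_2\|\le\|\varphi_1\|\,\|\varphi_2\|$.

The constant in an almost sure bound $O(\cdot)$ may be random, but it does not depend on $n$, $x$, $y$, $t$ or $\varphi$. The letter $c$ denotes a deterministic constant that may change from line to line.

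We begin with the deviation bound.

**Lemma 4.1** *Let $U$ and $Z\ge0$ be real measurable functions of $(X,Y,T)$ with $\mathbf E[Z^2]<\infty$. Then*

$$\sup_{\|\varphi\|\le1}\big|\Delta_n[Z\varphi(U)]\big|=O(\varepsilon_n),\qquad\mathbf P\text{-a.s.}$$

*Proof* For every real $z$ we have $e^{z-z^2}\le1+z+z^2$. Indeed, $e^z\le1+z+z^2$ for $z\le1$, and the left side is at most $1$ for $z>1$. Hence, if $0\le W\le Z$, then $\mathbf E\,e^{\lambda W-\lambda^2W^2}\le e^{\lambda\mathbf EW+\lambda^2\mathbf EW^2}$ for all real $\lambda$. By independence,

$$\mathbf E\exp\big\{n\lambda\Delta_nW-n\lambda^2(\mathbf E_nW^2+\mathbf EW^2)\big\}\le1 .$$

Markov's inequality with $\lambda=\pm\varepsilon_n$ gives

$$\mathbf P\big(|\Delta_nW|>M_n\varepsilon_n\big)\le2n^{-3},\qquad M_n:=3+\mathbf E_nZ^2+\mathbf EZ^2. \tag{6}$$

By the strong law, $M_n=O(1)$ a.s.

We may suppose $\mathbf EZ>0$. Let $q_k$, $1\le k<n$, be the $k/n$-quantiles of the probability measure $\mu(J)=\mathbf E[Z\mathbb 1_J(U)]/\mathbf EZ$. Apply (6) to $W=Z\mathbb 1_J(U)$, where $J$ is one of the at most $2n$ sets $\emptyset$, $\mathbb R$, $(-\infty,q_k)$, $(-\infty,q_k]$. The failure probabilities add up to at most $4n^{-2}$. Every left half-line $J$ is one of these sets, or lies between two of them whose $\mu$-measures differ by at most $1/n$. By the Borel–Cantelli lemma, a.s. for all large $n$,

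$$\sup_J\big|\Delta_n[Z\mathbb 1_J(U)]\big|\le M_n\varepsilon_n+\mathbf EZ/n=O(\varepsilon_n).$$

A bounded nonincreasing $\varphi\ge0$ equals $\int_0^{\sup\varphi}\mathbb 1_{\{\varphi>z\}}\,\mathrm dz$, so it satisfies the same bound multiplied by $\sup\varphi$. Finally, every $\varphi$ with $\|\varphi\|\le1$ is a difference of two such functions bounded by $1$. □

The same bound now controls the product-limit weights.

**Lemma 4.2** *Under* (1), *for each $r\in(1/2,1)$,*

$$\sup_{a\le y<b_F}S(y)^r\,\big|G(y)w_n(y)-G(a)\big|=O(\varepsilon_n),\qquad\mathbf P\text{-a.s.}$$

*Proof* The definition of $w_n$ says that $C_n\,\mathrm dw_n+w_n(t-)\,\mathrm dG_n^*=0$ on $(a,b_F)$. On the same interval, the product rule and (2) give

$$\mathrm d(Gw_n)=G\,\mathrm dw_n+w_n(t-)\,\mathrm dG=\frac\alpha S\big\{C\,\mathrm dw_n+w_n(t-)\,\mathrm dG^*\big\}.$$

Subtract the first relation inside the braces and integrate:

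$$\frac{G(a)-G(y)w_n(y)}{\alpha}=\int_{(a,y]}\frac{C_n-C}{S}\,\mathrm dw_n+\int_{(a,y]}\frac{w_n(t-)}{S(t)}\,\mathrm d(G_n^*-G^*)(t). \tag{7}$$

Let $U$ be $Y$ or $T$, and take $Z=S(U)^{r-1}$. Since $T\le Y$ under $\mathbf P$, we have $Z\le S(Y)^{r-1}$, and so $\mathbf EZ^2\le\alpha^{-1}\int_0^1u^{2r-2}\,\mathrm du<\infty$. Lemma 4.1 gives

$$|\Delta_n[\varphi(U)]|\le O(\varepsilon_n)\,\|S^{1-r}\varphi\|. \tag{8}$$

This holds simultaneously for all $\varphi$, so $\varphi$ may depend on the sample.

For the first integral in (7), note that $C_n(t)-C(t)=\Delta_n\mathbb 1_{\{Y\ge t\}}-\Delta_n\mathbb 1_{\{T>t\}}$. For both indicators the norm in (8) is at most $3S(t)^{1-r}$. Thus

$$\frac{|C_n(t)-C(t)|}{S(t)}\le O(\varepsilon_n)\,S(y)^{-r},\qquad a<t\le y. \tag{9}$$

Since $w_n$ has total variation at most $1$, the first integral is $O(\varepsilon_n)S(y)^{-r}$.

The second integral is $\Delta_n[\varphi(T)]$ with $\varphi(t)=w_n(t-)\mathbb 1_{(a,y]}(t)/S(t)$. Here

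$$\|S^{1-r}\varphi\|\le\|w_n(\cdot-)\|\,\|S^{-r}\mathbb 1_{(a,y]}\|\le6\,S(y)^{-r}, \tag{10}$$

so (8) gives the same bound. □

To use (4) we must exclude vanishing factors in $G_n(a)$. These are the "empty inner risk sets" of Keiding and Gill (1990), also called holes. Their probability is studied by Strzalkowska-Kominiak and Stute (2010); see also Xiong (2026, Lemma 5.1). The almost sure statement needed here follows from a geometric series.

**Lemma 4.3** *Under* (1), *$\mathbf P$-a.s., $G_n(a)>0$ for all large $n$.*

*Proof* Say that observation $j$ covers $t$ if $T_j<t\le Y_j$. The factor at $t$ in (3) is positive exactly when some $j\le n$ covers $t$. For $a<t<b_F$, an observation covers $t$ with probability

$$p(t)=\alpha^{-1}G(t-)S(t)\ge\alpha^{-1}G(a)S(t)>0 .$$

By (2), the expected number of indices $i\ge1$ such that $T_i>a$ and no $j<i$ covers $T_i$ is

$$\int_{(a,b_F)}\sum_{i\ge1}(1-p)^{i-1}\,\mathrm dG^*=\int_{(a,b_F)}\frac{S\,\mathrm dG}{\alpha p}\le\frac1{G(a)}.$$

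So there are a.s. finitely many such indices. Since $p(T_i)>0$, each of these $T_i$ is a.s. covered by a later observation. Once this has happened for all of them, no factor of $G_n(a)$ vanishes. □

**Proof of Theorem 3.1** Since $S(Y)$ is uniform, (A1) and Hölder's inequality give

$$\mathbb E[Y\,S(Y)^{-q}]<\infty\qquad\text{for }0\le q<1-1/\beta. \tag{11}$$

Fix $r\in(1/2,\,1-1/\beta)$ and set

$$\widetilde\psi_j(x)=\mathbf E_n\left[\frac{\alpha Y^j}{G(Y)}K_h(x-X)\right],\qquad j=0,1. \tag{12}$$

As $G(Y)\ge G(a)$ and $Y\ge a>0$, Lemma 4.2 yields

$$|\widehat\psi_j(x)-\widetilde\psi_j(x)|\le O(\varepsilon_n)\,\mathbf E_n\big[Y\,S(Y)^{-r}K_h(x-X)\big]. \tag{13}$$

By (11), the strong law and the bound $K_h\le\|K\|/h$, the right side is $O(\varepsilon_n/h)$ uniformly in $x$.

By (2), $\widetilde\psi_j$ has mean $K_h*\psi_j$. Apply Lemma 4.1 with $U=X$ and $Z=\alpha Y^j/G(Y)$, noting that $\|K_h(x-\cdot)\|=\|K\|/h$. Together with (13), this gives

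$$\sup_{x\in\mathbb R}\big|\widehat\psi_j(x)-(K_h*\psi_j)(x)\big|=O(\varepsilon_n/h),\qquad\mathbf P\text{-a.s.} \tag{14}$$

The right side tends to $0$ by (A2).

Since $K$ is a bounded density with compact support, $K_h*\psi_j\to\psi_j$ at every Lebesgue point of $\psi_j$. In particular, $\widehat\psi_0(x)\to v(x)$ for every $x$. By (4) and Lemma 4.3, $m_n=\widehat\psi_1/\widehat\psi_0$ for all large $n$, and the first assertion follows.

Under (A4), both $\psi_j$ are Lipschitz on a compact neighbourhood of $\Omega$, so $\sup_\Omega|K_h*\psi_j-\psi_j|=O(h)$. On $\Omega$, the function $m$ is bounded and $v$ is bounded away from $0$. The rate now follows from (14) and

$$m_n-m=\frac{(\widehat\psi_1-\psi)-m\,(\widehat\psi_0-v)}{\widehat\psi_0}.\qquad\square$$

**Proof of Theorem 3.2** We first bound $f$ near $x$. Let

$$f_Y(y)=\int f(u,y)\,\mathrm du,\qquad D(y)=f_Y(y)+\sup_{u\in I}|\partial_u^2f(u,y)|,$$

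so that $\int yD(y)\,\mathrm dy<\infty$. For $|u-x|\le\delta$ and $0<\ell\le\delta$, averaging Taylor's formula over $[u-\ell,u+\ell]$ gives $f(u,y)\le f_Y(y)/\ell+\ell^2D(y)$. Take $\ell=\delta(f_Y/D)^{1/3}$, or let $\ell\to0$ if $f_Y(y)=0$. Then, for almost every $y$,

$$\sup_{|u-x|\le\delta}f(u,y)\le c\,f_Y(y)^{2/3}D(y)^{1/3}. \tag{15}$$

*The estimation of $G$ is negligible.* Put $f_h(y)=\int K_h(x-u)f(u,y)\,\mathrm du$. For small $h$, this is at most $cf_Y/h$, and by (15) it is also at most $cf_Y^{2/3}D^{1/3}$. A weighted geometric mean of the two bounds gives

$$f_h\le c\,h^{3s-1}f_Y^{1-s}D^s,\qquad0\le s\le1/3 .$$

Since $\beta>5/2$, we have $1-1/\beta>3/5=(1/2)/(1-1/6)$. We can therefore choose $r>1/2$ and $s\in(1/6,1/3)$ with $r/(1-s)<1-1/\beta$. By (2), Hölder's inequality and (11),

$$\mathbf E\big[YS(Y)^{-r}K_h(x-X)\big]\le c\,h^{3s-1}\Big(\mathbb E\big[YS(Y)^{-r/(1-s)}\big]\Big)^{1-s}\Big(\int yD(y)\,\mathrm dy\Big)^{s}\le c\,h^{3s-1}.$$

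By (B2), $h=o(n^{-1/5})$. Hence (13) and Markov's inequality give

$$\sqrt{nh}\,|\widehat\psi_j(x)-\widetilde\psi_j(x)|=O_{\mathbf P}\big(h^{3s-1/2}\sqrt{\log n}\big)=o_{\mathbf P}(1).$$

Using (4) and Lemma 4.3, we obtain

$$\sqrt{nh}\;\widehat\psi_0(x)\big(m_n(x)-m(x)\big)=\sqrt{nh}\;\mathbf E_n\xi_n+o_{\mathbf P}(1),\qquad \xi_n:=\frac{\alpha\,(Y-m(x))}{G(Y)}K_h(x-X). \tag{16}$$

*The remaining sum is asymptotically normal.* By Taylor's formula and (B3), $|f_h(y)-f(x,y)|\le ch^2D(y)$. Since $\int(y-m(x))f(x,y)\,\mathrm dy=0$, it follows that

$$\mathbf E\xi_n=\int(y-m(x))f_h(y)\,\mathrm dy=O(h^2).$$

Thus $\sqrt{nh}\,\mathbf E\xi_n\to0$ by (B2). Next, by (2),

$$h\,\mathbf E\xi_n^2=\alpha\iint\frac{(y-m(x))^2}{G(y)}K^2(z)f(x-hz,y)\,\mathrm dz\,\mathrm dy. \tag{17}$$

For small $h$, (15) bounds the integrand by

$$cK^2(z)\,(y^{5/2}f_Y)^{2/3}(yD)^{1/3}\le cK^2(z)\,(y^{5/2}f_Y+yD),$$

which is integrable. By dominated convergence, $h\operatorname{Var}\xi_n\to v^2(x)\sigma^2(x)<\infty$.

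The $n$ iid summands of $\sqrt{nh}\,\Delta_n\xi_n$ are bounded in absolute value by $cY_i/\sqrt{nh}$. Their Lindeberg sum at level $\eta>0$ is therefore at most

$$2h\,\mathbf E\big[\xi_n^2\,\mathbb 1_{\{cY>\eta\sqrt{nh}\}}\big]+2h(\mathbf E\xi_n)^2 .$$

Since $nh\to\infty$, this tends to $0$ by the domination used for (17). Lindeberg's theorem gives $\sqrt{nh}\,\mathbf E_n\xi_n\xrightarrow{\mathcal D}\mathcal N(0,v^2(x)\sigma^2(x))$. Finally, $\widehat\psi_0(x)\to v(x)>0$ by (14), so (16) and Slutsky's lemma complete the proof. □

## References

Bercu, B., Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *The Annals of Applied Probability*, *18*, 1848–1869.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, *14*, 752–779.

Gill, R.D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *The Annals of Statistics*, *11*, 49–58.

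Gill, R.D., Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *The Annals of Statistics*, *18*, 1501–1555.

Gu, M.G., Lai, T.L. (1990). Functional laws of the iterated logarithm for the product-limit estimator of a distribution function under random censorship or truncation. *The Annals of Probability*, *18*, 160–189.

He, S., Yang, G. (1998). Estimation of the truncation probability in the random truncation model. *The Annals of Statistics*, *26*, 1011–1027.

Keiding, N., Gill, R.D. (1990). Random truncation models and Markov processes. *The Annals of Statistics*, *18*, 582–602.

Kong, L., Zhang, Y., Dai, H. (2018). Single index regression models with randomly left-truncated data. arXiv:1801.06319.

Liang, H.-Y., Li, D., Qi, Y. (2009). Strong convergence in nonparametric regression with truncated dependent data. *Journal of Multivariate Analysis*, *100*, 162–174.

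Lynden-Bell, D. (1971). A method of allowing for known observational selection in small samples applied to 3CR quasars. *Monthly Notices of the Royal Astronomical Society*, *155*, 95–118.

Nadaraya, E.A. (1965). On non-parametric estimates of density functions and regression curves. *Theory of Probability and its Applications*, *10*, 186–190.

Nirenberg, L. (1959). On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa*, *13*, 115–162.

Ould-Saïd, E., Lemdani, M. (2006). Asymptotic properties of a nonparametric regression function estimator with randomly truncated data. *Annals of the Institute of Statistical Mathematics*, *58*, 357–378.

Ould-Saïd, E., Yahia, D., Necir, A. (2009). A strong uniform convergence rate of a kernel conditional quantile estimator under random left-truncation and dependent data. *Electronic Journal of Statistics*, *3*, 426–445.

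Strzalkowska-Kominiak, E., Stute, W. (2010). On the probability of holes in truncated samples. *Journal of Statistical Planning and Inference*, *140*, 1519–1528.

Stute, W., Wang, J.-L. (2008). The central limit theorem under random truncation. *Bernoulli*, *14*, 604–622.

Woodroofe, M. (1985). Estimating a distribution function with truncated data. *The Annals of Statistics*, *13*, 163–177.

Xiong, X. (2026). Influence-function empirical likelihood for the population mean under random left truncation. arXiv:2612.25835.
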